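# A short proof of finite termination for Newton's method for linear inequalities with capped breakpoint steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Pınar (1998) stated that a Newton algorithm minimizes the $\ell_2$ norm of the infeasibilities of a linear inequality system in finitely many iterations. We show that the algorithm, exactly as printed, can cycle, because its step to the nearest breakpoint may be too long. When that step length is capped at 1, or at any fixed number in $[1,2)$, we give a short, self-contained proof of finite termination for every system and every starting point.

*Keywords:* Linear inequalities; Least squares; Newton's method; Finite termination; Cycling

## 1. Introduction and background

Let $A$ be a real $m\times n$ matrix and let $c\in\mathbb R^n$. A least-squares solution of the possibly inconsistent system

$$A^{T}y\le c \tag{1}$$

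is a minimizer of

$$F(y)=\tfrac12\|r(y)_+\|^2,\qquad r(y)=A^Ty-c. \tag{2}$$

Here the norm is Euclidean, and $v_+$ has components $\max\{v_i,0\}$.

Pınar (1998) minimizes $F$ along least-norm Newton directions. His algorithm performs an exact line search when the generalized Hessian is nonsingular, and moves to the nearest breakpoint when it is singular. His main result, Theorem 4.1, asserts that it stops at a minimizer after finitely many iterations. The published proof first argues that the function values converge to the minimum, and then that the iterates identify an optimal quadratic piece. It quotes four results of Li and Swetits (1997) and an inequality from Luo and Luo (1994).

That theorem needs a correction before it can be proved. The nearest breakpoint may lie far beyond the Newton point, and the printed algorithm can then cycle, even on a strictly feasible system. We therefore cap the breakpoint step length at a fixed $\omega\in[1,2)$. The choice $\omega=1$ only forbids this step to pass the Newton point. We make no other change and add no hypothesis.

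The cap does not by itself repair the published proof. That proof rules out step lengths tending to zero on the ground that the directions are bounded. But a breakpoint is the ratio of a residual to its rate of change, and the residual may be small. One must still show that the iterates cannot zigzag among several hyperplanes with summable steps.

The closest earlier work is as follows. Han (1980) proved finite termination when every iteration uses an exact line search; see also Bramley and Winnicka (1996). Pınar's algorithm is adapted from the method of Madsen and Nielsen (1990) for Huber regression. Chen and Pınar (1998) proved finiteness of a version of that method with relaxed rules for the direction and the step length. More recently, Nghia, Vo and Vu (2026) obtained finite termination without bounded level sets for a different Newton method, which solves a constrained subproblem at each iteration. We know the work of Han, of Madsen and Nielsen, and of Chen and Pınar from abstracts and secondary accounts, so our detailed comparison is with Pınar's proof.

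Our contributions are

1. a proof of finite termination with capped breakpoint steps that uses only elementary least squares, convexity and convergent series, and needs no assumption on rank, consistency or degeneracy; and
2. an example showing that the theorem fails with no cap, and with any cap greater than 2.

The proof does not pass through convergence to the optimal value. On an infinite run, the decrease predicted by the Newton model stays above a positive constant, so the step lengths are summable. A variance computation then shows that the residual of the model is eventually constant, after which only $n$ more breakpoints can be reached.

Some ingredients are borrowed. The descent estimates are standard, as is extracting a positive threshold from finitely many pieces. Growth of the active set is the mechanism of Lemma 4.6 in Pınar (1998), and to our recollection it also concludes Han's argument. The rescaling in our Lemma 4.2 is suggested by the path-following method of Katzenelson (1965). We know of no earlier occurrence of that lemma or of the example.

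Section 2 collects the identities we need, and Section 3 states the algorithm. Section 4 proves finite termination. Section 5 contains the example.

## 2. Basic properties of $F$

The function $F$ is convex and continuously differentiable, with $F'(y)=A\,r(y)_+$. The *active set* at $y$ is

$$I(y)=\{i: r_i(y)\ge0\}.$$

For $I\subseteq\{1,\dots,n\}$, let $A_I$ and $v_I$ consist of the columns of $A$ and the components of $v$ indexed by $I$. Put

$$Q_I(z)=\tfrac12\|r_I(z)\|^2,\qquad \mathscr C_I=\{z: r_i(z)\ge0\ \text{for } i\in I,\ \ r_i(z)\le 0\ \text{for } i\notin I\}.$$

When $I=I(y)$ for some $y$, the polyhedron $\mathscr C_I$ is the closure of $\{z:I(z)=I\}$, which is Pınar's definition.

All minimizers $z$ of $Q_I$ have the same residual $r_I(z)$. Extend this residual by zeros to a vector $u^I\in\mathbb R^n$. There are finitely many such vectors. The normal equations give $Au^I=0$. Since $\|u^I\|^2=2\min Q_I$, we also have

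$$I\subseteq J\ \Longrightarrow\ \|u^I\|\le\|u^J\|. \tag{3}$$

Now fix $y$ and let $I=I(y)$. The *Newton direction* $h$ is the least-norm solution of

$$A_IA_I^Th=-A_Ir_I(y), \tag{4}$$

with $h=0$ if $I$ is empty. Thus $y+h$ minimizes $Q_I$. We write

$$r=r(y),\quad p=r(y+h),\quad d=p-r=A^Th,\quad x=r_+,\quad u=u^I,\quad \delta=\|x-u\|^2 .$$

The vectors $x$ and $u$ agree with $r$ and $p$, respectively, on $I$, and both vanish outside $I$. In particular, $d_I=(u-x)_I$.

**Lemma 2.1.** *There is a constant $\kappa>0$, depending only on $A$, such that the following hold at every $y$.*

(a) *$u^Tr(z)=\|u\|^2$ for all $z\in\mathbb R^m$.*

(b) *$\delta=\|x\|^2-\|u\|^2=-x^Td$.*

(c) *$\|d\|^2\le\kappa\delta$.*

(d) *If $y+h\in\mathscr C_I$, then $y+h$ minimizes $F$. Otherwise $\delta>0$.*

**Proof.** (a) Since $Au=0$, the left side does not depend on $z$. At $z=y+h$ it equals $\|u\|^2$.

(b) By (a), $u^Tx=u^Tr=\|u\|^2$. Now expand $\|x-u\|^2$ and $x^Td=x^T(u-x)$.

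(c) The solutions of (4) are exactly those of $A_I^Th=(u-x)_I$. Hence $d=A^T(A_I^T)^\dagger(u-x)_I$, where $\dagger$ denotes the pseudoinverse. Take $\kappa$ to exceed the squared norms of the finitely many matrices $A^T(A_I^T)^\dagger$.

(d) If $y+h\in\mathscr C_I$, then $p_+=u$, so $F'(y+h)=Au=0$. If $\delta=0$, then $p=r$ by (c), so $y+h\in\mathscr C_I$. □

## 3. The Newton algorithm

Suppose that $y+h\notin\mathscr C_I$, and let $\rho(t)=F(y+th)$. This function is nonnegative and has finitely many quadratic pieces, so it attains its minimum. Its minimizers are positive, because $\rho'(0)=x^Td=-\delta<0$. The same inequality gives an index with $r_i>0>d_i$. Therefore the *nearest breakpoint*

$$\alpha_1=\min\{t>0:\ r_i+td_i=0\ \text{ for some } i \text{ with } d_i\neq0\}$$

is well defined.

Fix $\omega\in[1,2)$. Starting from any $y\in\mathbb R^m$, the algorithm repeats the following.

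1. Compute $I=I(y)$ and the Newton direction $h$.
2. If $y+h\in\mathscr C_I$, stop and return $y+h$.
3. Otherwise replace $y$ by $y+th$, where $t$ is given by one of two rules:
   - **(L)** $t$ is a minimizer of $\rho$;
   - **(B)** $t=\min\{\alpha_1,\omega\}$.

The rule may be chosen freely at each iteration. Pınar uses (L) when $A_IA_I^T$ is nonsingular, and otherwise uses (B) without the cap, that is, $t=\alpha_1$. Using (L) throughout gives Han's iteration.

**Lemma 3.1.** *A step from $y$ to $y+th$ decreases $2F$ by at least $\delta/\kappa$ under* (L), *and by at least $(2-\omega)t\delta$ under* (B).

**Proof.** For every real $s$ we have $(r+sd)_+\le|x+sd|$ componentwise. Lemma 2.1 therefore gives

$$2\rho(s)\le\|x+sd\|^2\le\|x\|^2-2s\delta+s^2\kappa\delta .$$

Taking $s=1/\kappa$ proves the claim for (L).

Under (B) we have $t\le\alpha_1$, so no residual outside $I$ becomes positive. Hence

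$$2\rho(t)\le\|(r+td)_I\|^2=\|x+t(u-x)\|^2=\|x\|^2-t(2-t)\delta,$$

and $t\le\omega$. □

## 4. Convergence analysis

Two lemmas precede the theorem. The first treats steps at which the model residual $u$ is nonnegative.

**Lemma 4.1.** *If $u\ge0$ and the algorithm does not stop at $y$, then $I(y+th)$ strictly contains $I=I(y)$.*

**Proof.** For $0\le s\le1$ we have $(r+sd)_I=((1-s)x+su)_I\ge0$. It therefore suffices to show that $t<1$ and that a new index becomes active. Since $p_I\ge0$ and $y+h\notin\mathscr C_I$, some $j\notin I$ has $p_j>0>r_j$.

Under (B), the index $j$ shows that $t=\alpha_1<1$. An index attaining $\alpha_1$ is active at $y+th$. It is not in $I$, since for $i\in I$ the equation $(1-t)x_i+tu_i=0$ forces $x_i=u_i=d_i=0$.

Under (L), the identities $x^Td=-\delta$ and $u^Td=0$ give

$$\rho'(s)=-(1-s)\delta+\sum_{i\notin I}(r_i+sd_i)_+\,d_i\qquad(0\le s\le1).$$

At $s=1$ every term of the sum is nonnegative, and the term with $i=j$ is positive. Thus $\rho'(1)>0$, and $t<1$ by convexity. At $s=t$ the sum equals $(1-t)\delta>0$, so some $i\notin I$ has become active. □

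The second lemma rules out zigzagging, and it does not depend on how the step lengths are chosen. From now on, the index $k$ marks the quantities of Section 2 evaluated at $y^k$.

**Lemma 4.2.** *Let $y^{k+1}=y^k+t_kh^k$ for $k\ge0$, where $0<t_k<1$, $\sum t_k<\infty$, and the sequence $\{d^k\}$ is bounded. Then $u^k$ is constant for all large $k$.*

**Proof.** Since $r^{k+1}=r^k+t_kd^k$, the residuals $r^k$ converge to some $r^*$, and $\{p^k\}$ and $\{u^k\}$ are bounded. After discarding finitely many terms, we may assume that $r_i^k$ has the sign of $r_i^*$ for all $k\ge0$ whenever $r_i^*\ne0$.

Set $\tau_0=1$, $\tau_{k+1}=\tau_k/(1-t_k)$ and $\beta_k=\tau_{k+1}-\tau_k>0$. The $\tau_k$ are bounded because $\sum t_k<\infty$. So the series

$$T=\sum_k\beta_k,\qquad U=\sum_k\beta_ku^k,\qquad P=\sum_k\beta_kp^k$$

converge absolutely. Multiplying $r^{k+1}=(1-t_k)r^k+t_kp^k$ by $\tau_{k+1}$ gives

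$$\tau_{k+1}r^{k+1}=\tau_kr^k+\beta_kp^k. \tag{5}$$

We also have, componentwise,

$$\tau_{k+1}x^{k+1}\ge\tau_kx^k+\beta_ku^k, \tag{6}$$

because the right side equals $\tau_{k+1}r^{k+1}$ on $I_k$ and vanishes elsewhere.

We check that $U_i(P_i-U_i)\le0$ for every $i$.

- If $r_i^*>0$, then $i$ is always active, so $U_i=P_i$.
- If $r_i^*<0$, then $i$ is never active, so $U_i=0$.
- If $r_i^*=0$, summing (5) and (6) over $k$ gives $P_i=-r_i^0$ and $U_i\le-x_i^0$. Hence $U_i\le0$ and $P_i-U_i\ge x_i^0-r_i^0\ge0$.

Consequently $U^TP\le\|U\|^2$. On the other hand, Lemma 2.1(a) gives $(u^k)^Tp^l=\|u^k\|^2$ for all $k$ and $l$, so $U^TP=T\sum_k\beta_k\|u^k\|^2$. Therefore

$$\sum_k\beta_k\Big\|u^k-\frac UT\Big\|^2=\frac{U^TP-\|U\|^2}{T}\le0,$$

and every $u^k$ equals $U/T$. □

**Theorem 4.1.** *Let $A$, $c$ and the starting point be arbitrary, and let $1\le\omega<2$. For any choice between* (L) *and* (B) *at each iteration, the algorithm of Section 3 stops after finitely many iterations and returns a minimizer of $F$.*

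**Proof.** By Lemma 2.1(d), it suffices to show that the algorithm stops. Suppose that it generates an infinite sequence $\{y^k\}$. By Lemma 3.1, $\|x^k\|^2=2F(y^k)$ is decreasing.

*Step 1: $\delta_k$ is bounded away from zero.* Choose $\varepsilon>0$ such that every negative component of each of the finitely many vectors $u^I$ has square at least $\varepsilon$. Given $k$, let $l\ge k$ be the first index at which $u^l$ has a negative component. It exists by Lemma 4.1, since the active set cannot grow forever. That lemma also gives $I_k\subseteq I_l$. By (3), Lemma 2.1(b) and $x^l\ge0$,

$$\delta_k=\|x^k\|^2-\|u^k\|^2\ \ge\ \|x^l\|^2-\|u^l\|^2=\|x^l-u^l\|^2\ \ge\ \varepsilon .$$

*Step 2: $u^k$ is eventually constant.* Since $F\ge0$, Lemma 3.1 and Step 1 show that (L) is used only finitely often and that $\sum t_k<\infty$. Moreover, $\|d^k\|^2\le\kappa\delta_k\le2\kappa F(y^0)$. Applying Lemma 4.2 to a tail of the sequence, we find $k_0$ and a vector $\bar u$ such that, for all $k\ge k_0$, rule (B) is used, $t_k<1$, and $u^k=\bar u$.

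*Step 3: the breakpoints run out.* For $k\ge k_0$ we have $t_k<\omega$, so the step ends at a breakpoint. It thus takes some residual $r_i$ from a nonzero value to zero. We show that, from $k_0$ on, this happens at most once for each $i$.

- If $\bar u_i=0$ and $r_i^k=0$, then $i\in I_k$ and $p_i^k=\bar u_i=0$. So $r_i$ remains zero from then on.
- If $\bar u_i\ne0$, then $i\in I_k$ for all $k\ge k_0$, and $r_i^{k+1}-\bar u_i=(1-t_k)(r_i^k-\bar u_i)$. So $r_i^k$ is monotone in $k$.

Hence there are at most $n$ steps from $k_0$ on, a contradiction. □

If only (L) is used, the first sentence of Step 2 already ends the proof. Finite termination of Han's iteration therefore needs neither Lemma 4.2 nor any convergence of the iterates.

The theorem also identifies the only way in which the printed algorithm can fail.

**Corollary 4.1.** *Any infinite run of Pınar's algorithm without the cap takes infinitely many breakpoint steps, and their lengths satisfy $\limsup\alpha_1\ge2$.*

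**Proof.** Otherwise some tail of the run is an infinite run of the algorithm of Section 3, for a suitable $\omega\in[1,2)$. □

## 5. An example of cycling

Take $m=3$, $n=5$ and the system

$$3y_1+2y_2\le14,\qquad 2y_1+3y_2\le14,\qquad y_1\le0,\qquad y_2\le0,\qquad y_3\le1. \tag{7}$$

Here $A$ has rank $m<n$, as Pınar assumes, and $(-1,-1,0)$ is strictly feasible.

At $y=(4,1,0)$ we have $r=(0,-3,4,1,-1)$ and $I=\{1,3,4\}$. The Newton system is

$$\begin{pmatrix}10&6&0\\6&5&0\\0&0&0\end{pmatrix}h=-\begin{pmatrix}4\\1\\0\end{pmatrix}.$$

Its matrix is singular, and its least-norm solution is $h=(-1,1,0)$. This gives $d=(-1,1,-1,1,0)$. Since $p_1=-1<0$, the algorithm does not stop. The positive breakpoints are $3$ and $4$, so the uncapped step leads to $y+3h=(1,4,0)$.

The system (7) is symmetric in $y_1$ and $y_2$, so the next step returns to $(4,1,0)$. The printed algorithm therefore cycles with $F=17/2$, although $\min F=0$. With the cap $\omega=1$, it moves from $(4,1,0)$ to $(3,2,0)$ and then stops at the feasible point $(0,0,0)$.

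In this example $\rho'(\alpha_1)=3>0$, so the step passes the minimizer along the line. Lemma 4.1 of Pınar (1998) requires this derivative to be nonpositive, and the published proof applies that lemma without checking the requirement.

The same construction defeats every cap greater than 2. For $\theta>0$, put $a=\theta+2/\theta$, $b=2/\theta$ and $q=3+\theta^2$. Replace the first two inequalities of (7) by

$$ay_1+by_2\le aq+b,\qquad by_1+ay_2\le aq+b .$$

At $(q,1,0)$ the Newton direction is again $(-1,1,0)$, and

$$r=\big(0,\,-\theta(2+\theta^2),\,q,\,1,\,-1\big),\qquad d=(-\theta,\theta,-1,1,0).$$

Thus $\alpha_1=2+\theta^2$. The iterates alternate between $(q,1,0)$ and $(1,q,0)$ whenever the cap is at least $2+\theta^2$, and $\theta$ may be arbitrarily small. We make no claim about a cap equal to 2.
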